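\documentclass[twoside,11pt]{article}
\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{{\cal P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\an}{\mathrm{an}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Distinguishing Causal Orders via Shared Algorithmic Information:\\ Exact Rates for Second Order Exponential Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janzing, Sun, and Sch\"olkopf showed that for a second order exponential model of one binary and one real variable, samples from the two non-causal factors share an amount of algorithmic information that is at least logarithmic in the sample size $k$. We treat every DAG, every choice of domains, and every hypothetical causal order. The shared information is at least $\frac r2\log k$, up to an error that is bounded in probability, and equality holds on an open dense set of parameters. The integer $r$ counts the parameters that the hypothetical mechanisms duplicate.

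We determine all orders with $r=0$. For these the shared information stays bounded, and all others generically violate the algorithmic Markov condition. For complete DAGs, the second order inference rule rejects precisely the latter orders. We also compute $r$ for all pairs of binary, bounded, positive, and real variables. For DAGs of variables on compact intervals, we give a graphical formula for every division into hypothetical causes and effects.
\end{abstract}

\section{Introduction}

Conditional independences determine a causal directed acyclic graph (DAG) only up to Markov equivalence \cite{Spirtes,Pearl}. One way to learn more is to inspect the shape of the factors in
\[
p(x_1,\dots,x_n)=\prod_{j=1}^n p(x_j|pa_j)\,.
\]
The method of \cite{Sun,JSS} prefers those orderings of the variables for which every factor is a {\it second order exponential model}, i.e., the normalized exponential of a quadratic polynomial. It applies to any number of variables with discrete, continuous, or vector-valued domains.

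To justify this rule, Janzing, Sun, and Sch\"olkopf \cite{JSS} appeal to the postulate that distinct causal mechanisms are algorithmically independent \cite{Lemeire,JS}. Their main theorem (Theorem~2 there) concerns a generic second order model of one binary and one real variable. Draw $k$ values from the marginal of the effect, and $k$ pairs by feeding the backward conditional with an unrelated input distribution. Then the two samples share at least $c\log k$ bits if the cause is real, and $2c\log k$ bits if it is binary, for every $c<1/2$.

This leaves the rule without such a justification for other domains and for more than two variables. Moreover, a lower bound alone does not separate the two directions. Both samples reveal $k$, so for most $k$ they share at least about $\log k$ bits in the true direction as well. One has to discount the sample size and to bound the remaining dependence from above.

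We briefly recall related work. Janzing and Steudel \cite{JSt} prove lower bounds on the algorithmic information shared by the non-causal factors of a bivariate additive noise model. Janzing \cite{MaxEnt} motivates second order models by a causal version of the maximum entropy principle. Bodik and Chavez-Demoulin \cite{Bodik} and Mishra and Mitra \cite{Mishra} prove identifiability results for exponential family and ordinal conditionals. They ask whether a backward model exists in a given class, whereas the backward mechanisms below are unrestricted. Dhir et al.\ \cite{Dhir} relate the dependence of backward mechanisms under a prior to Bayesian model selection. That a parameter costs $\frac12\log k$ bits is classical \cite{Rissanen,CB}; see \cite[Lemma~5]{JSt} for an algorithmic version and \cite{Wu} for samples with common parameters. We know of no earlier extension of the main theorem of \cite{JSS} to general domains or DAGs, and of no matching upper bound.

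To explain our approach, let $X\in[0,1]$ have a truncated Gaussian density, and let $Y$ be an affine function of $X$ plus Gaussian noise. This model has five parameters, two for $p(x)$ and three for $p(y|x)$. It turns out that $p(y)$ alone locally determines all five, while $p(x|y)$ determines three. Separate descriptions of the non-causal factors thus repeat three numbers, and we will see that the two samples share $\frac32\log k$ bits. We call the number of repetitions the {\it overlap} $r$. Our results are as follows.
\begin{itemize}
\item Given $k$, the shared information is at least $\frac r2\log k$ up to an error bounded in probability. Equality holds wherever the ranks defining $r$ are locally constant (Theorem~\ref{Rate}).
\item For every DAG and all domains, we determine which orderings have bounded shared information and which violate the algorithmic Markov condition. This justifies the inference rule of \cite{JSS} in the generality in which it was proposed (Theorem~\ref{Main}, our main theorem).
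\item We compute $r$ for sixteen pairs of domains, including the two cases of \cite{JSS}. For arbitrary DAGs on intervals we obtain an exact formula for two samples, and show that the overlap of an ordering is at least the number of edges it reverses (Theorem~\ref{Coeff}).
\end{itemize}

\section{Second order exponential models and their overlap}
\label{Models}

Let $G$ be a DAG on $V=\{1,\dots,n\}$. We write $\pa(j)$ for the parents of $j$, $pa_j$ for their values, and $\fa(j):=\pa(j)\cup\{j\}$. The set $\an(A)$ consists of $A$ and its ancestors, and $A$ is {\it ancestral} if $\an(A)=A$. The symbol $\log$ refers to base $2$, and ``generic'' means Lebesgue-almost every.

The variable $X_j$ has a reference measure $\mu_j$ on $\R^{d_j}$ with support $T_j$. In \cite{JSS} this is a Hausdorff measure, such as length, arc length, or counting measure. We assume only that $e^q$ is $\mu_j$-integrable for some polynomial $q$ of degree at most two, and that $T_j$ affinely spans $\R^{d_j}$ with $d_j\geq1$. For non-constant variables, the latter is a choice of coordinates.

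Among the polynomial functions on $T_j$ of degree at most two, fix a complement $Q_j$ of the constants that contains the linear forms. Let $\Theta_j\subset Q_j$ be the interior of the convex set on which $z_j(q):=\ln\int e^q d\mu_j$ is finite. We have $q\in\Theta_j$ if and only if $e^{q+\epsilon|x_j|^2}$ is integrable for some $\epsilon>0$. Hence $\Theta_j$ is non-empty and invariant under adding linear forms. The function $z_j$ is real analytic on it. For $I\subset V\setminus\{j\}$ put
\[
H_j^I:=\Big\{q(x_j)+\sum_{i\in I}x_j^T\beta_{ji}x_i\ :\ q\in Q_j,\ \beta_{ji}\in\R^{d_j\times d_i}\Big\}\,,
\]
and call an element {\it allowed} if $q\in\Theta_j$. A second order model on $G$ is given by
\begin{equation}\label{SO}
p_\phi(x_j|pa_j):=\exp\big(\phi_j(x_j,pa_j)-z_j(\phi_j(\cdot,pa_j))\big)
\end{equation}
with allowed $\phi_j\in H_j^{\pa(j)}$. The vector $\phi=(\phi_j)$ ranges over an open convex set $\Theta_G$ of dimension $D=\sum_jD_j$, where $D_j:=\dim H_j^{\pa(j)}$. This omits only a null set of normalizable parameters. For an ordering $\pi$ of $V$, let $\cP_\pi$ be the family of joint densities on the complete DAG ordered by $\pi$. The rule of \cite{JSS} retains those $\pi$ for which the observed density lies in $\cP_\pi$.

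The derivative of $\ln p_\phi(x)$ in direction $\delta=(\delta_j)$ is the score
\begin{equation}\label{Score}
s_\delta=\sum_j\big(\delta_j-E[\delta_j|pa_j]\big)\,.
\end{equation}
The summands are orthogonal in $L^2(p_\phi)$, and the $j$th vanishes only if $\delta_j=0$. The scores therefore form a space $S_\phi$ of dimension $D$. We write $E_A$ for the conditional expectation given $X_A$. The derivative of $\ln p_\phi(x_A)$ is $E_As_\delta$ (Appendix~\ref{AppSmooth}). For ancestral $A$ this is the part of the sum (\ref{Score}) with $j\in A$.

\begin{Definition}[hypothesis and overlap]${}$\\
A hypothesis is a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_m=V$. It asserts that the conditionals $p(x_{A_l\setminus A_{l-1}}|x_{A_{l-1}})$ are separate causal mechanisms. An ordering is identified with the chain of its initial segments. With $\Pi_l:=E_{A_l}-E_{A_{l-1}}$, put
\[
b_l(\phi):=\dim\Pi_lS_\phi\,,\qquad r(\phi):=\sum_{l=1}^m b_l(\phi)-D\,.
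\]
We call $r$ the overlap, and $\phi$ regular if all $b_l$ are constant near $\phi$.
\end{Definition}

Thus $b_l$ is the number of parameters on which the $l$th hypothetical mechanism depends to first order. It is the rank of a continuous Fisher information matrix (Lemma~\ref{Smooth} in the appendix), and hence lower semicontinuous. It follows that the regular parameters form an open dense set. If all domains are bounded, the same lemma shows that this set has full measure.

Since $S_\phi\subset\bigoplus_l\Pi_lS_\phi$, we have $r\geq0$, and
\begin{equation}\label{Inv}
r(\phi)=0\quad\Longleftrightarrow\quad E_{A_l}S_\phi\subset S_\phi\ \hbox{ for all }l\,.
\end{equation}
This is an infinitesimal form of Barndorff-Nielsen's notion of a cut \cite{BN}.

\section{Orderings without overlap}
\label{Class}

\subsection{Reversible edges}

Call $X_j$ {\it Gaussian} if $\mu_j$ has a Lebesgue density $e^q$ on $\R^{d_j}$, with $q$ a polynomial of degree at most two. Call it {\it saturated} if $T_j$ is finite and every function on $T_j$ is such a polynomial. Call it {\it simplicial} if $|T_j|=d_j+1$, so that every function on $T_j$ is affine. A scalar variable is saturated if it has two or three values, and simplicial if it is binary.

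An edge $v\to c$ is {\it covered} if $\pa(c)=\pa(v)\cup\{v\}$. Chickering \cite{Chickering} showed that reversing a covered edge yields a DAG, and that such reversals generate Markov equivalence. We permit only some of them.

\begin{Definition}[reversible edges, admissible orderings]${}$\\\label{Rev}
A covered edge $v\to c$ is reversible if
\begin{enumerate}
\item[(i)] $X_v$ and $X_c$ are Gaussian, or
\item[(ii)] $\pa(v)=\emptyset$ and $X_v,X_c$ are saturated, or
\item[(iii)] $\pa(v)=\{u\}$ and $X_u,X_v,X_c$ are simplicial.
\end{enumerate}
An ordering is admissible for $G$ if it is a topological ordering of a DAG obtained from $G$ by a (possibly empty) sequence of reversals of reversible edges.
\end{Definition}

For a complete DAG on $n\geq3$ binary variables, for example, the admissible orderings are the six that permute the first three variables. This agrees with the observation in \cite{JSS} that the families $\cP_\pi$ do not all coincide for $n\geq4$.

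\begin{Lemma}\label{Flip}
If $G'$ arises from $G$ by reversing a reversible edge, there is a diffeomorphism $\Theta_G\to\Theta_{G'}$ that preserves the joint density, and hence the space of scores.
\end{Lemma}

\noindent
Proof: Let $I=\pa(v)$. Consider the conditionals of $(x_v,x_c)$ given $x_I$ that are proportional to
\[
\exp(f+h+x_c^T\beta x_v)\,,\qquad f\in H_v^I,\quad h\in H_c^I\,,
\]
restricted in case (i) to the normalizable ones. Put $\phi_c=h+x_c^T\beta x_v$. As a function of $(x_v,x_I)$, the log-partition function $z_c$ is the sum of a function of $x_I$ and a unique $f^0\in H_v^I$, which depends smoothly on $\phi_c$. In case (i) this is because $z_c$ is a quadratic polynomial. In cases (ii) and (iii), every function of $(x_v,x_I)$ has this form.

Our conditional is therefore the product of the kernels (\ref{SO}) with parameters $\phi_v=f+f^0$ and $\phi_c$. The map $(f,h,\beta)\mapsto(\phi_v,\phi_c)$ is a diffeomorphism onto the allowed pairs. The same holds with $v$ and $c$ exchanged. $\Box$

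\subsection{All other orderings have positive overlap}

\begin{Proposition}\label{Dich}
If $\pi$ is admissible for $G$, then every $\phi\in\Theta_G$ is regular and has $r(\phi)=0$. Otherwise $r(\phi)\geq1$ outside a closed null set.
\end{Proposition}

The proof rests on the following rigidity property of a single kernel.

\begin{Lemma}\label{Rigid}
Let $I,J\subset W\subset V\setminus\{v,c\}$, let $\cF$ be the space of all functions of $w:=x_W$, and put $\cL:=H_v^J+\cF$. Suppose that for a set of allowed $\phi_c\in H_c^{I\cup\{v\}}$ of positive measure, the kernel (\ref{SO}) satisfies
\begin{equation}\label{Mom}
E[g(X_c)|x_I,x_v]\in\cL\qquad\hbox{for all }g\in Q_c\,.
\end{equation}
Then $I\subset J$, and one of the following holds:
\begin{enumerate}
\item[(a)] $X_c$ is Gaussian;
\item[(b)] $I=\emptyset$ and $X_v$ is saturated;
\item[(c)] $I=\{u\}$ and $X_u,X_v$ are simplicial.
\end{enumerate}
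In each case $z_c(\phi_c(\cdot,x_I,x_v))\in\cL$ for all allowed $\phi_c$.
\end{Lemma}

\noindent
Proof: Fix a point $(w^0,x_v^0)$ of the domain. A function $f$ lies in $\cL$ if and only if $f(w,x_v)-f(w,x_v^0)$ lies in a certain finite-dimensional space. So $\cL$ is defined by linear equations, each involving finitely many function values. By analyticity, (\ref{Mom}) extends to all allowed $\phi_c$, and derivatives with respect to $\phi_c$ also lie in $\cL$.

For $f\in\cL$, the mixed difference $f(w,x_v)-f(w^0,x_v)-f(w,x_v^0)+f(w^0,x_v^0)$ is bilinear in $x_v-x_v^0$ and $x_J-x_J^0$. Consequently:
\begin{itemize}
\item[$(*)$] If $g_1(w)g_2(x_v)\in\cL$ and neither factor is constant, then $g_2$ is affine and $g_1$ is an affine function of $x_J$.
\end{itemize}

Let $X_c$ be Gaussian. The conditional mean of its first coordinate can be any linear form in $(x_I,x_v)$, and the conditional variance is constant. The second moment then shows that $\cL$ contains all quadratic polynomials in $(x_I,x_v)$. These include $z_c$, and $(*)$ gives $I\subset J$.

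Now let $X_c$ be non-Gaussian. Fix $q\in\Theta_c$ and put $\zeta(t):=z_c(q+\langle t,\cdot\rangle)$. By (\ref{Zbound}) below, $|\zeta(t)|=O(1+|t|^2)$. If $\zeta$ were a polynomial, it would thus be quadratic, and $e^q\mu_c$ would be a multiple of a Gaussian measure. Hence for each $N$ there are $t,e\in\R^{d_c}$ with $\partial_e^{N+1}\zeta(t)\neq0$. For every linear form $\ell(x_I,x_v)$ and every real $\tau$, (\ref{Mom}) with $g=\langle e,\cdot\rangle$ gives
\[
\partial_e\zeta\big(t+\tau\,\ell(x_I,x_v)\,e\big)\in\cL\,.
\]
Differentiating $N$ times at $\tau=0$ yields $\ell^N\in\cL$. Powers of linear forms span the polynomials, so $\cL$ contains {\it all} polynomials in $(x_I,x_v)$.

In particular, every polynomial agrees on $T_v$ with one of degree at most two. Since polynomials interpolate arbitrary values on finite sets, $X_v$ is saturated. If $I\neq\emptyset$, then $(*)$ shows that $I\subset J$, and that all polynomials on $T_v$ and on $\prod_{i\in I}T_i$ are affine. The product of coordinates of two different variables is not affine, so (c) follows. In cases (b) and (c), $\cL$ contains every function of $(x_I,x_v)$. $\Box$

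\vspace{0.3cm}
\noindent
Proof of Proposition~\ref{Dich}: If $\pi$ is a topological ordering of $G$, then $\Pi_l$ picks one summand of (\ref{Score}), so $b_l=D_{\pi(l)}$. With Lemma~\ref{Flip}, this proves the first statement.

The set $\{r=0\}$ is closed by semicontinuity. Assume that it has positive measure. We show by induction on $n$ that $\pi$ is admissible, the case $n=1$ being trivial.

Let $v$ be the last node of $\pi$. Suppose that $v$ has children in $G$, and let $c$ be the first of them in some topological ordering of $G$. We claim that $v\to c$ is reversible. This suffices: reversing the edge leaves $v$ with one child fewer and, by Lemma~\ref{Flip}, preserves the assumption. After finitely many reversals, $v$ is a sink. Then (\ref{Inv}) passes to the model on $V\setminus\{v\}$, and the induction hypothesis applies. The reversals it provides remain reversible when the sink is put back, because no other parent set changes.

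{\it Step 1: localization.} Let $A$ be the initial segment of the topological ordering that ends with $c$. Put $W:=A\setminus\{v,c\}$, $I:=\pa(c)\setminus\{v\}$, and $J:=\pa(v)$. Both $A$ and $W$ are ancestral. Let $r(\phi)=0$. Then $S_\phi$ is invariant under $E_A$ and $E_{V\setminus\{v\}}$.

By von Neumann's theorem \cite{vN}, the powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. Here the limit is $P:=E_{W\cup\{c\}}$, because $p_\phi$ is a positive density with respect to a product measure. So $S_\phi$ is invariant under $P$. The same is then true for the space $\cR$ of scores that depend only on $x_A$ and are annihilated by $E_W$. This space consists of the terms $j=v,c$ of (\ref{Score}).

{\it Step 2: two moment conditions.} Put $P':=E_{W\cup\{v\}}$. We show that
\begin{equation}\label{Cut}
P\cR=\{h-E_Wh\ :\ h\in H_c^I\}\,.
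\end{equation}
An element of $\cR$ has the form $h+x_c^T\beta x_v+g(w,x_v)$ with $h\in H_c^I$. If it does not depend on $x_v$, then $\beta=0$ and $g$ is a function of $w$, necessarily $-E_Wh$. Since $P\cR\subset\cR$, this proves ``$\subset$''. On the other hand, $h\mapsto P(h-P'h)$ maps $H_c^I$ into $P\cR$. This map is injective, because
\[
\langle P(h-P'h),h\rangle=\|h-P'h\|^2>0\qquad\hbox{for }h\neq0\,.
\]
Comparing dimensions gives (\ref{Cut}).

Thus $h-E_Wh\in\cR$ for all $h\in H_c^I$. We also know that $P'\cR=\{f-E_Wf:f\in H_v^J\}\subset\cR$. Applying $P'$ to the former functions and $P$ to the latter, we obtain
\begin{equation}\label{Two}
P'H_c^I\subset H_v^J+\cF\,,\qquad PH_v^J\subset H_c^I+\cF\,.
\end{equation}
These relations hold almost everywhere. For kernels with allowed parameters they hold everywhere on the domains, by continuity.

{\it Step 3: rigidity in both directions.} The first inclusion in (\ref{Two}) involves only $\phi_c$. By Fubini's theorem, Lemma~\ref{Rigid} applies. In particular, $z_c\in f^0+\cF$ for some $f^0\in H_v^J$ that depends smoothly on $\phi_c$. Hence, as a function of $x_v$,
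\[
p(x_v|w,x_c)\ \propto\ \exp\big(\phi_v-f^0+x_c^T\beta_{cv}x_v\big)\,.
\]
The shear $(\phi_v,\phi_c)\mapsto(\phi_v-f^0,\phi_c)$ preserves Lebesgue measure. So these exponents fill a subset of $H_v^{J\cup\{c\}}$ of positive measure. They are normalizable, so their $Q_v$-parts lie in the closure of $\Theta_v$. Almost all of them are allowed, since the boundary of a convex set is null. By the second inclusion in (\ref{Two}), Lemma~\ref{Rigid} also applies with $(v,J)$ and $(c,I)$ exchanged.

The two applications give $I=J$. A Gaussian variable has an infinite domain, so alternative (a) holds in both applications or in neither. In the first case we have (i) of Definition~\ref{Rev}. In the second we have (ii) or (iii), according to the size of $I$. $\Box$

\section{Justification of the inference rule by algorithmic information theory}

\subsection{Samples from hypothetical mechanisms}

We use the thought experiment of \cite{JSS}, with $m$ mechanisms in place of two. For each $l$, fix a strictly positive input density $\sigma_l(x_{A_{l-1}})$ that has finite moments of all orders and does not depend on $\phi$. Feeding it into the $l$th hypothetical mechanism produces
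\begin{equation}\label{Mod}
\tilde p_{l,\phi}(x_{A_l}):=\sigma_l(x_{A_{l-1}})\;p_\phi(x_{A_l\setminus A_{l-1}}|x_{A_{l-1}})\,.
\end{equation}
Draw independent i.i.d.\ sequences from these $m$ densities. Let the string $U_l$ record the first $k$ points of the $l$th sequence, with all coordinates rounded down to multiples of $2^{-\ell_k}$. The precision $\ell_k$ may be any computable, non-decreasing, unbounded sequence of integers.

If the hypothesis is true, the $U_l$ come from causally unrelated sources and machines. The algorithmic Markov condition \cite{JS} then requires them to be algorithmically independent, given the common sample size. In terms of prefix complexity $K$, this means that
\begin{equation}\label{Delta}
\Delta_k:=\sum_{l=1}^mK(U_l|k)-K(U_1,\dots,U_m|k)
\end{equation}
must be small. As in \cite{JSS}, logarithmic growth counts as a violation. For $m=2$, $\Delta_k$ is the algorithmic mutual information studied there, conditioned on $k$.

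Also as in \cite{JSS}, we assume that the families are computable. By this we mean that the probabilities of dyadic cells are uniformly computable functions of $\phi$. This does not restrict the domains: countably many continuous functions are always computable relative to one oracle, which does not depend on $\phi$ or the data, and our proofs hold relative to any oracle.

We use three standard facts \cite{LV,GTV}:
\begin{itemize}
\item Kraft's inequality: $\sum_u2^{-K(u|k)}\leq1$.
\item Coding: $K(u|k)\leq-\log M_k(u)+O(1)$ for any computable sequence of distributions $M_k$.
\item Data processing: $I(u:u'):=K(u)+K(u')-K(u,u')$ grows by at most $O(1)$ when fixed programs are applied to $u$ and $u'$.
\end{itemize}
The symbol $O_P(1)$ denotes a sequence of random variables that is bounded in probability as $k\to\infty$.

\subsection{The amount of shared information}

The next result replaces Theorem~1 of \cite{JSS}. It allows singular Fisher matrices, and it does not require one mechanism to determine another.

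\begin{Theorem}[each duplicated parameter contributes $\frac12\log k$ bits]${}$\\\label{Rate}
Let $\tilde p_{1,\phi},\dots,\tilde p_{m,\phi}$ be any computable families of strictly positive densities with respect to fixed measures on Euclidean spaces, where $\phi$ ranges over an open subset of $\R^D$. Assume that each map $\phi\mapsto\sqrt{\tilde p_{l,\phi}}\in L^2$ is continuously differentiable, and that the sum of the $m$ Fisher information matrices is non-singular. Let $b_l(\phi)$ be their ranks and $r:=\sum_lb_l-D$.
\begin{enumerate}
\item[(a)] If $\phi$ is drawn from any prior with a Lebesgue density, then
\[
\Delta_k\geq\frac{r(\phi)}2\log k-O_P(1)\,.
\]
On the event that all $b_l$ are constant near $\phi$,
\[
\Delta_k=\frac{r(\phi)}2\log k+O_P(1)\,.
\]
\item[(b)] For generic fixed $\phi$, almost surely
\[
\sum_lK(U_l)-K(U_1,\dots,U_m)\geq\frac{r(\phi)}2\log k-O(\log\log k)\,.
\]
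\end{enumerate}
\end{Theorem}

We first treat one family $\tilde p_\phi$ with the stated computability and smoothness. Let $P_\phi$ be the law of its record $U$, and put
\[
R_k:=K(U|k)+\log P_\phi(U)\,.
\]
The lower bound below adapts Rissanen's volume argument \cite{Rissanen}. The upper bound uses a mixture code, as in \cite{CB}.

\begin{Lemma}\label{One}
Let the Fisher matrix have rank $b$ at $\phi_0$. Let $\phi$ be uniform on a sufficiently small rational cube $\Lambda$ with $\phi_0$ in its interior. Then there are $C,c>0$ such that, for all large $k$ and all $t\geq0$,
\[
\Pr\Big(R_k<\frac b2\log k-t\Big)\leq C2^{-ct}\,.
\]
If the rank is constant near $\phi_0$, the same bound holds for $\Pr(R_k>\frac b2\log k+t)$.
\end{Lemma}

\noindent
Proof: A direction is in the kernel of the Fisher matrix if and only if the derivatives of all dyadic cell probabilities vanish in that direction. So there are $b$ cells whose vector of probabilities $\theta(\phi)$ has a Jacobian of rank $b$ at $\phi_0$. Complete $\theta$ to $C^1$ coordinates $(\theta,\eta)$ that map a neighborhood of $\phi_0$ onto a box. Inside this neighborhood, take a closed rational cube $\Lambda'$ whose interior contains the closed cube $\Lambda$.

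For large $k$, the record determines the empirical frequencies $\hat\theta(U)$ of these cells. By Chebyshev's inequality, $|\hat\theta(U)-\theta(\phi)|\leq a/\sqrt k$ except with probability $b/a^2$. For fixed $u$, the $\phi\in\Lambda$ with $|\hat\theta(u)-\theta(\phi)|\leq a/\sqrt k$ have volume at most $C(a/\sqrt k)^b$. The event $R_k<\frac b2\log k-t$ says that $P_\phi(U)<2^{-K(U|k)}k^{b/2}2^{-t}$. Its probability is therefore at most
\[
\frac b{a^2}+C\sum_u2^{-K(u|k)}k^{b/2}2^{-t}\Big(\frac a{\sqrt k}\Big)^b\leq\frac b{a^2}+Ca^b2^{-t}\,.
\]
Taking $a=2^{t/(b+2)}$ proves the first claim.

If the rank is constant, the differentials of $\theta$ and of $\sqrt{\tilde p_\phi}$ have the same kernel near $\phi_0$. Then $\tilde p_\phi$ does not depend on $\eta$, and
\[
\big\|\sqrt{\tilde p_\phi}-\sqrt{\tilde p_\psi}\big\|\leq C|\theta(\phi)-\theta(\psi)|\qquad\hbox{on }\Lambda'\,.
\]
For $\phi\in\Lambda$ and $0<\epsilon\leq1$, let $N$ be the set of $\psi\in\Lambda'$ with $|\theta(\psi)-\theta(\phi)|\leq\epsilon/\sqrt k$. Its volume is at least $c(\epsilon/\sqrt k)^b$.

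The squared Hellinger distance is subadditive over products. So for $\psi\in N$, the total variation distance between $P_\phi$ and $P_\psi$ is at most $C\epsilon$. The event $P_\psi(U)<P_\phi(U)/2$ thus has $P_\phi$-probability at most $2C\epsilon$. By Markov's inequality, except with probability $4C\epsilon$, we have $P_\psi(U)\geq P_\phi(U)/2$ on at least half the volume of $N$. In that case the average $M_k$ of $P_\psi$ over $\Lambda'$ satisfies
\[
M_k(U)\geq c'(\epsilon/\sqrt k)^bP_\phi(U)\,.
\]
Since $M_k$ is computable, $R_k\leq\frac b2\log k+b\log(1/\epsilon)+O(1)$. Take $\epsilon=2^{-t/(b+1)}$. $\Box$

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{Rate}: The tuple $(U_1,\dots,U_m)$ is, up to rearrangement, the record of a sample from the product of the $m$ densities. The Fisher matrix of the product has constant rank $D$. The likelihoods cancel in (\ref{Delta}), so that
\[
\Delta_k=\sum_lR_k^{(l)}-R_k^{({\rm product})}\,.
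\]
By Lemma~\ref{One}, every $\phi_0$ lies in the interior of a cube on which, for uniform $\phi$,
\begin{equation}\label{Tail}
\Pr\Big(\Delta_k<\frac{r(\phi_0)}2\log k-t\Big)\leq C2^{-ct}\,.
\end{equation}
If the ranks are constant near $\phi_0$, the upper tail obeys the same bound.

Cover each level set of $r$ by countably many such cubes around its own points. Up to arbitrarily small prior mass, finitely many cubes suffice and the prior density is bounded. This proves the inequality in (a). Covering only the points of locally constant ranks proves the equality.

For (b), use (\ref{Tail}) with $k=2^i$ and $t=(2/c)\log i$. By the Borel--Cantelli lemma and Fubini's theorem, for generic $\phi$ we have almost surely $\Delta_{2^i}\geq r(\phi)i/2-O(\log i)$. Dropping the condition $2^i$ changes each complexity by $O(\log i)$. Up to a constant, the left side of (b) equals $\sum_{l\geq2}I(U_l:U_1,\dots,U_{l-1})$. For $2^i\leq k<2^{i+1}$, a fixed program turns each record of size $k$ into the record of size $2^i$. Data processing now gives the claim. $\Box$

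\subsection{Application to second order models}

We can now state the main theorem.

\begin{Theorem}[justification for all DAGs and all domains]${}$\\\label{Main}
Let $p_\phi$ be a second order model on any DAG $G$, with any domains as in Section~\ref{Models}. Let $\phi$ be drawn from a prior with a Lebesgue density.
\begin{enumerate}
\item[(a)] For every hypothesis, $\Delta_k\geq\frac{r(\phi)}2\log k-O_P(1)$, where $r$ is the overlap. On the open dense set of regular parameters,
\[
\Delta_k=\frac{r(\phi)}2\log k+O_P(1)\,.
\]
\item[(b)] If an ordering $\pi$ is admissible for $G$, then $\Delta_k=O_P(1)$. Otherwise $\Delta_k\geq\frac12\log k-O_P(1)$, so that $\pi$ violates the algorithmic Markov condition.
\item[(c)] Let $G$ be complete. For generic $\phi$, we have $p_\phi\in\cP_\pi$ if and only if $\pi$ is admissible. Thus the second order inference rule retains exactly the orderings for which $\Delta_k$ is bounded in probability.
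\end{enumerate}
\end{Theorem}

\noindent
Proof: By Lemma~\ref{Smooth}, the families (\ref{Mod}) have the smoothness required by Theorem~\ref{Rate}, and their Fisher forms are $\delta\mapsto\int(\Pi_ls_\delta)^2\tilde p_{l,\phi}$. Since $\tilde p_{l,\phi}>0$, the $l$th form has rank $\dim\Pi_lS_\phi$. The sum of the forms is non-singular because $s_\delta=\sum_l\Pi_ls_\delta$. So (a) follows from Theorem~\ref{Rate}, and (b) follows from (a) and Proposition~\ref{Dich}.

For (c), Lemma~\ref{Flip} gives $p_\phi\in\cP_\pi$ for admissible $\pi$. Conversely, suppose that $p_\phi\in\cP_\pi$ for a non-null set of $\phi$. Write $p'_\psi$ for the members of $\cP_\pi$ and $S'_\psi$ for their spaces of scores. The map $\psi\mapsto\sqrt{p'_\psi}$ is $C^1$ with injective differential. Its domain is thus covered by countably many compact balls on which it is bi-Lipschitz. For one of these balls, the closed set $N$ of all $\phi$ such that $p_\phi=p'_{\psi(\phi)}$, with $\psi(\phi)$ in the ball, has positive measure. The map $\psi(\cdot)$ is locally Lipschitz on $N$.

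Let $\phi$ be a Lebesgue density point of $N$. Every direction $\delta$ is a limit of quotients $(\phi^i-\phi)/t_i$ with $\phi^i\in N$ and $t_i\to0$. Along a subsequence, $(\psi(\phi^i)-\psi(\phi))/t_i$ converges too. Hence $S_\phi\subset S'_{\psi(\phi)}$. Both spaces have dimension $\sum_j\dim Q_j+\sum_{i<j}d_id_j$, so they coincide, and (\ref{Inv}) gives $r(\phi)=0$. This holds on a set of positive measure. By Proposition~\ref{Dich}, $\pi$ is admissible. $\Box$

\vspace{0.3cm}
Part (c) remains true if $\cP_\pi$ includes normalizable boundary parameters, as in \cite{JSS}. Indeed, by (\ref{SubG}) below, a conditional of $p_\phi$ can have the form (\ref{SO}) only with an allowed parameter.

\section{Explicit values of the overlap}

\begin{Theorem}[the coefficient of $\frac12\log k$]${}$\\\label{Coeff}
Let intervals carry Lebesgue measure and $\{0,1\}$ counting measure.
\begin{enumerate}
\item[(a)] For $X\to Y$ and the hypothesis $Y\to X$, every parameter with non-zero interaction is regular, and $r$ is given by the following table.
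\begin{center}
\begin{tabular}{l|cccc}
\hline
 & $Y\in\{0,1\}$ & $Y\in[0,1]$ & $Y\in\R^+$ & $Y\in\R$\\
\hline
$X\in\{0,1\}$ & $0$ & $2$ & $2$ & $2$\\
$X\in[0,1]$ & $1$ & $5$ & $5$ & $3$\\
$X\in\R^+$ & $1$ & $4$ & $4$ & $2$\\
$X\in\R$ & $1$ & $3$ & $3$ & $0$\\
\hline
\end{tabular}
\end{center}
\end{enumerate}
Now let $G$ be any DAG whose domains are compact intervals, and let $\phi$ be generic (and hence regular).
\begin{enumerate}
\item[(b)] For the hypothesis $\emptyset\subset A\subset V$ that $X_A$ precedes the other variables,
\[
r=\sum_{j\in\an(A),\ \fa(j)\not\subset A}\big(2+|\pa(j)|\big)\,.
\]
\item[(c)] For an ordering $\pi$, let $B$ be the set of endpoints of those edges that point backwards in $\pi$. Then $r\geq\sum_{j\in B}(2+|\pa(j)|)$.
\item[(d)] For $X_1\to\cdots\to X_n$ and the reversed ordering, $r=(n-1)(3n+4)/2$.
\end{enumerate}
\end{Theorem}

In the two cases of \cite{JSS}, the shared information is therefore $\frac12\log k+O_P(1)$ for a real cause and $\log k+O_P(1)$ for a binary cause. In the true direction it is $O_P(1)$. For generic parameters, Theorem~\ref{Rate}(b) also gives their unconditional bounds with $c=1/2$, up to $O(\log\log k)$.

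\subsection{Two variables}

Proof of (a): Write $p(y|x)=\exp(\gamma y^2+(\alpha+\beta x)y-z(x))$ with $\beta\neq0$, omitting $\gamma$ for binary $Y$. Dots denote the components of $\delta$. A score has the form
\[
s=\dot\gamma y^2+(\dot\alpha+\dot\beta x)y+g(x)\,,
\]
where $g(x)+E[\dot\gamma Y^2+(\dot\alpha+\dot\beta x)Y|x]$ is an arbitrary centered polynomial of degree at most two. We have $r=b_1-e$, where $e=D-b_2$ is the dimension of the space of scores that depend on $y$ only. The entry for two real variables follows from Proposition~\ref{Dich}, so we exclude this case.

{\it The conditional $p(x|y)$.} The number $e$ is the dimension of the space of $h\in Q_Y$ for which $E[h(Y)|x]$ has degree at most two on $T_X$. If $X$ is binary or $T_Y=\R$, this gives $e=\dim Q_Y$.

Otherwise put $\rho:=e^{\gamma y^2}\mu_Y$. For such an $h$ there is a polynomial $Q$ with $\int he^{ty}d\rho=Q(t)\int e^{ty}d\rho$ on an interval, hence for all complex $t$. So $h\rho=Q(-\partial)\rho$ as distributions on $\R$. At $0$, the measure $\rho$ has a jump or an atom. Each derivative raises the order of this singularity, while multiplication by $h$ does not. Thus $Q$ is constant, $h=0$, and $e=0$.

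{\it The marginal $p(y)$.} For binary $Y$ we have $b_1=1$. Otherwise $b_1=D-\kappa$, where $\kappa$ is the dimension of the space of scores with $E[s|y]=0$. Put $\nu:=p(x)e^{-z(x)}\mu_X$. The condition reads $\int s\,e^{\beta xy}d\nu(x)=0$ on $T_Y$, hence for all complex $y$. Equivalently,
\begin{equation}\label{ODE}
\frac{\dot\gamma}{\beta^2}\,\nu''-\frac1\beta\big((\dot\alpha+\dot\beta x)\nu\big)'+g\nu=0
\end{equation}
as distributions on $\R$. In particular, such a score is determined by $(\dot\gamma,\dot\alpha,\dot\beta)$.

At a boundary point $x$ of $T_X$, comparing singularities gives first $\dot\gamma=0$ and then $\dot\alpha+\dot\beta x=0$. Hence $\kappa=0$ for $\{0,1\}$ and $[0,1]$, and $\kappa\leq1$ for $\R^+$. In the last case, rescaling $X$ preserves the family and $p(y)$ but changes $\beta$, so $\kappa=1$.

For $T_X=\R$, rescaling and shifting $X$ give all triples $(0,\dot\alpha,\dot\beta)$. So $\kappa=2$ unless $(1,0,0)$ also occurs. Put $M(x):=E[Y|x]$ and $\lambda:=(\ln p(x))'$, a non-constant affine function. We have
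\[
\nu'/\nu=\lambda-\beta M\,,\qquad E[Y^2|x]=M^2+M'/\beta\,.
\]
For the triple $(1,0,0)$, eq.~(\ref{ODE}) thus implies that $M'+\lambda M$ is a polynomial of degree at most two. Any such polynomial equals $\ell'+\lambda\ell+c$ with $\ell$ affine and $c$ constant. Then $(p\cdot(M-\ell))'=cp$. Since $p$ is Gaussian and $M$ grows at most linearly, integration gives $c=0$ and $M=\ell$. But $M$ is non-negative and $M'=\beta\,{\rm Var}(Y|x)\neq0$, a contradiction. Hence $\kappa=2$.

For non-binary $Y$ we have $D=4$ if $X$ is binary and $D=5$ otherwise. This gives the table. The ranks are constant on $\{\beta\neq0\}$. $\Box$

\subsection{Many variables on intervals}

After affine changes of coordinates, all domains are $[0,1]$, and $D_j=2+|\pa(j)|$. The following two lemmas are proved in the appendix.

\begin{Lemma}\label{Marg}
For generic $\phi$ and every $A\subset V$, we have $E_As_\delta=0$ if and only if $\delta_j=0$ for all $j\in\an(A)$.
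\end{Lemma}

\begin{Lemma}\label{Cond}
For generic $\phi$ and every $A\subset V$, the score $s_\delta$ is a function of $x_A$ if and only if $\delta_j=0$ for all $j$ with $\fa(j)\not\subset A$.
\end{Lemma}

\noindent
Proof of (b)--(d): For (b), the lemmas give
\[
b_1=\sum_{j\in\an(A)}D_j\,,\qquad b_2=\sum_{\fa(j)\not\subset A}D_j\,.
\]
Every $j$ occurs in at least one sum. So $r$ is the sum of $D_j$ over those $j$ that occur in both.

For (c), let $v=\pi(l)$ and define
\[
N_l:=\an(A_l)\setminus\an(A_{l-1})\,,\qquad N'_l:=\{j:v\in\fa(j)\subset A_l\}\,.
\]
If $\delta\neq0$ is supported on $N_l$, then $\Pi_ls_\delta=E_{A_l}s_\delta\neq0$ by Lemma~\ref{Marg}. If it is supported on $N'_l$, then $\Pi_ls_\delta=s_\delta-E_{A_{l-1}}s_\delta\neq0$ by Lemma~\ref{Cond}. One of the two sets contains the other: $N_l=\emptyset$ if $v\in\an(A_{l-1})$, and $N'_l\subset\{v\}\subset N_l$ otherwise. Hence
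\[
b_l\geq\sum_{j\in N_l\cup N'_l}D_j\,.
\]
Each $j$ lies in exactly one $N_l$ and one $N'_{l'}$, and $l\leq\pi^{-1}(j)\leq l'$. The first inequality is strict if a child of $j$ precedes $j$. The second is strict if a parent of $j$ follows $j$. So $\sum_lb_l$ counts every node at least once, and every node of $B$ at least twice.

For (d), the marginal $p(x_n)$ has rank $D$ by Lemma~\ref{Marg}. The other factors are the $p(x_j|x_{j+1})$. The derivative of such a factor vanishes if and only if
\[
E[s_\delta|x_j]+\delta_{j+1}-E[\delta_{j+1}|x_j]
\]
does not depend on $x_j$. The first term is a quotient of entire functions whose denominator $p_\phi(x_j)$ does not involve $\phi_{j+1}$. Lemma~\ref{Pole} in the appendix then forces $\delta_{j+1}=0$. So the centered function $E[s_\delta|x_j]$ is zero, and $\delta_1=\dots=\delta_j=0$ by Lemma~\ref{Marg}. The factor thus has rank $D_1+\dots+D_{j+1}=3j+2$. Summing over $j<n$ gives the claim. $\Box$

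\section{Discussion and relation to Markov equivalence}

Theorem~\ref{Main} covers both inference from conditional independences and inference from the shape of conditionals. If all variables are Gaussian, every covered edge is reversible. By \cite{Chickering}, the surviving orderings are then those of the DAGs that are Markov equivalent to $G$. If no variable is Gaussian or saturated, only the topological orderings of $G$ itself survive. For an admissible ordering, the samples share only boundedly many bits, however large they are. A particular prior may still favor one such ordering over another; see \cite{Dhir}.

Three limitations should be noted. First, for general unbounded domains and non-admissible orderings, we have not shown that the regular parameters have full measure. This affects only the upper bound in Theorem~\ref{Main}(a). Second, Theorem~\ref{Coeff}(c) is only a lower bound. It is attained for two variables, but by (d) it is far from tight for long chains, and we have no graphical formula for general orderings. Third, as in \cite{JSS}, the data are assumed to follow a second order model exactly.

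\section{Appendix}

\subsection{Smoothness of the hypothetical mechanisms}
\label{AppSmooth}

\begin{Lemma}\label{Smooth}
For every $A$ and $x_A$, the function $\ln p_\phi(x_A)$ is $C^1$ in $\phi$, with derivative $E_As_\delta$. The map $\phi\mapsto\sqrt{\tilde p_{l,\phi}}\in L^2$ is $C^1$, with derivative $\frac12(\Pi_ls_\delta)\sqrt{\tilde p_{l,\phi}}$. If all domains are bounded, the ranks $b_l$ are constant outside a closed null set.
\end{Lemma}

\noindent
Proof: All constants are locally uniform in $\phi$. For $q\in\Theta_j$, small $\epsilon_0>0$, and $0\leq\epsilon\leq\epsilon_0$,
\begin{equation}\label{Zbound}
-C(1+|t|)\leq\ln\int e^{q(x)+\epsilon|x|^2+\langle t,x\rangle}d\mu_j(x)\leq C(1+|t|^2)\,.
\end{equation}
For the lower bound, restrict to a bounded set. For the upper bound, use $\langle t,x\rangle\leq\epsilon_0|x|^2+|t|^2/(4\epsilon_0)$. For $0<\epsilon\leq\epsilon_0$ it follows that
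\begin{align}
e^{-C(1+|x|^2)}\leq p(x_j|pa_j)&\leq e^{C_\epsilon(1+|x_j|^2)+\epsilon|pa_j|^2}\,,\label{K1}\\
E\big[e^{\epsilon|X_j|^2}\big|pa_j\big]&\leq e^{C\epsilon(1+|pa_j|^2)}\,.\label{K2}
\end{align}
Here (\ref{K2}) is obtained first for $\epsilon_0$, and then for smaller $\epsilon$ by Jensen's inequality.

Integrating the lower bound in (\ref{K1}) over a bounded set gives $p(x_A)\geq e^{-C(1+|x_A|^2)}$. Next we integrate $e^{\epsilon|x|^2}p(x)$ over the variables outside $A$. Bound the factors $j\in A$ by (\ref{K1}). Then integrate the others in reverse topological order using (\ref{K2}). Each step multiplies the small coefficient of the squared norm by a bounded factor. For sufficiently small $\epsilon$ we therefore get
\begin{equation}\label{SubG}
E\big[e^{\epsilon|X|^2}\big|x_A\big]\leq e^{C(1+|x_A|^2)}\,.
\end{equation}
By Markov's inequality, $E[|X|^{2N}|x_A]\leq C_N(1+|x_A|^2)^N$ for every $N$.

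By (\ref{Score}) and (\ref{K2}), $|s_\delta|\leq C|\delta|(1+|x|^2)$. Hence $p_\psi\leq p_\phi e^{C|\psi-\phi|(1+|x|^2)}$ for $\psi$ near $\phi$. Now (\ref{SubG}) justifies differentiation under the integral, which proves the first claim.

It follows that $\Pi_ls_\delta$ is pointwise continuous in $\phi$ and bounded by $C|\delta|(1+|x_{A_l}|^2)$. Its fourth moment under $\tilde p_{l,\phi}$ is locally bounded, since $\sigma_l$ has all moments. By Scheff\'e's lemma, $\tilde p_{l,\phi}$ is continuous in $L^1$. The Cauchy--Schwarz inequality and Vitali's theorem then show that the pointwise derivative $\frac12(\Pi_ls_\delta)\sqrt{\tilde p_{l,\phi}}$ is continuous in $L^2$. This proves the second claim.

On bounded domains, $p_\phi(x)$ extends holomorphically to a complex neighborhood of each parameter. There it is bounded, and its real part is bounded below by a positive constant, uniformly in $x$. The Fisher matrices are therefore real analytic on the connected set $\Theta_G$, which gives the last claim. $\Box$

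\subsection{Rank of marginals on intervals}

We prove Lemma~\ref{Marg}. The ``if'' part is clear. Write
\[
\phi_j=\gamma_jx_j^2+\Big(\alpha_j+\sum_i\beta_{ji}x_i\Big)x_j\,,
\]
and let $\dot p$ denote the derivative of a density in direction $\delta$.

For the induction we enlarge the model by a set $V_0$ of exogenous variables. These have a fixed, smooth, positive joint density on the closed unit cube and no parameters, and they may be parents of nodes in $V$. For disjoint $O,W\subset V_0\cup V$ and $\xi\in\R^W$, call $\delta$ {\it invisible} for $(O,W,\xi)$ if
\begin{equation}\label{Invis}
\int e^{t\langle\xi,x_W\rangle}\,\dot p(x_O,x_W)\,dx_W=0\qquad\hbox{for all $t$ and $x_O$}\,.
\end{equation}
This says that the derivative of the law of $(X_O,\langle\xi,X_W\rangle)$ vanishes.

\vspace{0.2cm}
\noindent
{\it Claim: if $V\subset\an(O\cup W)$, then for generic $(\phi,\xi)$ only $\delta=0$ is invisible.}

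\vspace{0.2cm}
The lemma is the case $V_0=W=\emptyset$, applied to the model on $\an(A)$. The set of $(\phi,\xi)$ with the claimed property is open, so Fubini's theorem may be used freely. We argue by induction on $|V_0|+|V|$. The claim is trivial if $V=\emptyset$.

{\it The case $W=\emptyset$.} Let $c\in V$ be a sink, so that $c\in O$. Put $O':=O\setminus\{c\}$, $W':=\pa(c)\setminus O$, and $\xi':=(\beta_{ci})_{i\in W'}$. We show that $\delta_c=0$, and that $\delta$ is invisible for $(O',W',\xi')$ in the model without $c$. Since $V\setminus\{c\}\subset\an(O'\cup W')$, the induction hypothesis then gives $\delta=0$.

If $W'=\emptyset$, both statements follow from $p(x_O)=p(x_{O'})p(x_c|pa_c)$. Otherwise fix $x_{O'}$, and put $y:=x_c$ and $\nu:=p(x_{O'},x_{W'})e^{-z_c}$. The equation $\dot p(x_O)=0$ reads
\begin{equation}\label{Osc}
\int\Big(\dot\gamma_cy^2+\big(\dot\alpha_c+\sum_i\dot\beta_{ci}x_i\big)y+g\Big)e^{y\langle\xi',x_{W'}\rangle}\,\nu\,dx_{W'}=0\,,
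\end{equation}
where $g=(\dot p/p)(x_{O'},x_{W'})-E[\delta_c|pa_c]$ is smooth. By analyticity, (\ref{Osc}) holds for all complex $y$.

Generically, the numbers $\langle\xi',e\rangle$ are distinct for the corners $e\in\{0,1\}^{W'}$. For smooth $u$ and purely imaginary $y\to\infty$, two integrations by parts in each coordinate give
\[
y^{|W'|}\Big(\prod_i\xi'_i\Big)\int u\,e^{y\langle\xi',x_{W'}\rangle}dx_{W'}=\sum_e\pm\,u(e)\exp\big(y\langle\xi',e\rangle\big)+O(1/|y|)\,.
\]
A trigonometric sum with distinct frequencies tends to zero only if all its coefficients vanish. Since $\nu>0$, the leading order of (\ref{Osc}) gives $\dot\gamma_c=0$. The next order gives $\dot\alpha_c+\sum_i\dot\beta_{ci}x_i=0$ at all corners, for all $x_{O'}$. So $\delta_c=0$.

Now (\ref{Osc}) says that the signed measure $\dot p(x_{O'},\cdot)e^{-z_c}$ has image zero under $x_{W'}\mapsto\langle\xi',x_{W'}\rangle$. The factor $e^{-z_c}$ is a positive function of this linear form, so it can be dropped. This is the required invisibility.

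{\it The case $W\neq\emptyset$.} Fix $i\in W$. Put $W':=W\setminus\{i\}$ and $C:=V_0\cup\an(O\cup\{i\})$, and take generic $\phi$ and $\xi'\in\R^{W'}$. Suppose that for every $\epsilon>0$ some unit vector is invisible for $\xi=(1,\epsilon\xi')$, the first coordinate belonging to $i$. Let $\delta$ be a limit point of these vectors as $\epsilon\to0$. We pass to the limit in (\ref{Invis}) in two ways.

For fixed $t$ we obtain $\dot p(x_O,x_i)=0$. By the case just treated, applied to the model on $C$, the vector $\delta$ vanishes on $C\cap V$.

Next take $t=\tau/\epsilon$ and divide by $\int_0^1e^{\tau x_i/\epsilon}dx_i$. The weight in $x_i$ concentrates at $a=1$ for $\tau>0$ and at $a=0$ for $\tau<0$. This yields
\begin{equation}\label{Face}
\int e^{\tau\langle\xi',x_{W'}\rangle}\,\dot p(x_O,x_i=a,x_{W'})\,dx_{W'}=0\,.
\end{equation}
By analyticity, (\ref{Face}) holds for all $\tau$ and both values of $a$.

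Conditioning on $X_i=a$ gives a model with one variable fewer. Its exogenous set is $C\setminus\{i\}$, whose law $\delta$ does not affect. Its other nodes $j\in V\setminus C$ have $\alpha_j+a\beta_{ji}$ in place of $\alpha_j$. Each of them has a directed path to $W'$, which avoids $C$ because $C$ is ancestral. By (\ref{Face}) and the induction hypothesis, $\dot\alpha_j+a\dot\beta_{ji}=0$, and all other components of $\delta_j$ vanish. As this holds for $a=0$ and $a=1$, we get $\delta=0$, a contradiction.

So for generic $\phi$ there is some $\xi$ for which only $0$ is invisible. Expanding (\ref{Invis}) in powers of $t$ gives a linear system for $\delta$ whose coefficients are polynomials in $\xi$. A maximal minor that is non-zero at one $\xi$ is non-zero at generic $\xi$. $\Box$

\subsection{Rank of conditionals on intervals}

\begin{Lemma}\label{Pole}
Let all domains be $[0,1]$, let $v\in\pa(c)$, and let $\Sigma\subset\mathbb C$ be countable. For generic $\phi_c$ the following holds. Let $g$ be a function that does not depend on $x_c$ and that, whenever the other coordinates are fixed in $\{0,1\}$, extends meromorphically in $x_v$ to $\mathbb C$ with all poles in $\Sigma$. If $g+\delta_c-E[\delta_c|pa_c]$ does not depend on $x_v$, then $\delta_c=0$.
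\end{Lemma}

\noindent
Proof: A mixed difference in $x_c$ and $x_v$ gives $\dot\beta_{cv}=0$. If $\delta_c\neq0$, we can fix the other coordinates in $\{0,1\}$ such that $\delta_c$ becomes a non-constant polynomial $h(x_c)$. Then $E[\delta_c|pa_c]=Z_h(t)/Z_1(t)$, where
\[
t=\alpha_c+\sum_i\beta_{ci}x_i\,,\qquad Z_h(t):=\int_0^1h(y)e^{\gamma_cy^2+ty}dy\,.
\]
Integration by parts gives
\[
Z_1(t)=\frac{e^{\gamma_c+t}-1}t+O\Big(\frac{1+|e^t|}{|t|^2}\Big)\,,\qquad Z_h(t)=O\Big(\frac{1+|e^t|}{|t|}\Big)\,.
\]
So $Z_h/Z_1$ is uniformly bounded on large circles around $-\gamma_c$ that keep distance at least $1$ from the zeros of $e^{\gamma_c+t}-1$. If the quotient were entire, it would be constant by the maximum principle and Liouville's theorem, and then $h$ would be constant. Hence it has a pole at one of the countably many zeros of $Z_1$.

These zeros depend only on $\gamma_c$. For $\beta_{cv}\neq0$ and all but countably many $\alpha_c$, none of them corresponds to a point $x_v\in\Sigma$, for any of the finitely many choices of the other coordinates. Then $g$ cannot cancel the pole, a contradiction. $\Box$

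\vspace{0.3cm}
\noindent
Proof of Lemma~\ref{Cond}: The terms of (\ref{Score}) with $\fa(j)\subset A$ are functions of $x_A$. This proves ``if'', and for the converse we may assume that these terms vanish. Suppose that $\delta\neq0$, and let $c$ be the last node with $\delta_c\neq0$ in a topological ordering. Then $s_\delta$ depends on $x_c$. So $c\in A$, and $c$ has a parent $v\notin A$.

Fix the other coordinates in $\{0,1\}$. The sum $g$ of the earlier terms is then meromorphic in $x_v$, with poles among the zeros of the earlier partition functions. These zeros form a countable set that depends on neither $\phi_c$ nor $\delta$. By Lemma~\ref{Pole} and Fubini's theorem, $\delta_c=0$ for generic $\phi$, a contradiction. $\Box$

\end{document}
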